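\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\result}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\see}[1]{\par\emph{Proof:} See Appendix #1.\hfill$\blacksquare$\medskip}

\begin{document}

\title{Universal Combination of Diffusion Strategies\\ under Colored Noise and Correlated Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network that runs several diffusion strategies in parallel can mix their estimates at each agent. The mixture is called universal if its steady-state excess mean-square error (EMSE) is no larger than that of any component. For affine mixtures, this property has been derived under white noise and independence approximations, and the case of colored noise with correlated regressors was left open. This paper treats that case without approximations. We introduce a scheme that uses the innovation of the regressors as an instrument. Under a condition on the regressors and moment bounds, it matches the best fixed affine combination of $M$ arbitrary strategies, whatever the color of the noise and the drift of the targets. For stationary exogenous regressors we find the exact condition: universality is attainable if and only if the conditional mean of the regressor lies in the range of its conditional covariance. For small component errors, the minimax cumulative excess over $T$ steps is $(M-1)(1+\kappa)\sigma^2\ln T$ to leading order, and the scheme attains it. Here $\sigma^2$ is the noise power and $\kappa$ measures the predictability of the regressors. An explicit example shows that schemes driven by the output error can lose an unbounded factor.
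\end{abstract}

\section{INTRODUCTION}

Diffusion strategies let the agents of a network track unknown parameters through local exchanges \cite{Sayed}. Their accuracy depends on step-sizes and fusion weights whose best values are rarely known. Jin, Chen, Richard, Chen and Sayed \cite{Jin} proposed to run two strategies in parallel and to let each agent learn an affine combination of the two estimates. Their central result is that the combination is universal: its steady-state network EMSE is at most that of the better component. The derivation assumes i.i.d.\ measurement noise, treats the combination coefficient as independent of the component errors, and neglects its variance. They list colored noise with correlated regressors as an open problem.

Approximate analyses of this kind go back to combinations of stand-alone filters \cite{Arenas,Kozat}, where the gradient noise of the mixing parameter is known to add some error \cite{Survey}. Least-squares mixing rules appear in \cite{Azpicueta}, and other universal network schemes in \cite{JinConvex,Lopes}. Guarantees without approximations come from online learning \cite{Singer,Donmez,Vovk,Azoury}; see \cite{CQRZ} for recent work. All of these methods are driven by the output error. Under white noise, minimizing its mean square (the MSE) is the same as minimizing the EMSE. Under colored noise it is not, because an adaptive filter with correlated regressors also predicts part of the noise. This is related to the non-Wiener behavior of LMS filters \cite{Reuter}.

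Our remedy builds on known ideas. Centering random regressors removes the bias caused by arbitrary noise in parameter estimation \cite{Polyak,Granichin,Robinson} and in semiparametric bandits \cite{KWS}. Multiplying by an inverse covariance gives an unbiased one-sample estimate of a changing vector \cite{Dani}. Unbiased loss estimates were fed to online least squares in \cite{Moon}. Our recursion and its deterministic analysis are a matrix form of those of Vovk \cite{Vovk} and Azoury and Warmuth \cite{Azoury}, and the white-noise case of Result~1 is essentially a consequence of their work. To our knowledge, EMSE universality under colored noise with drifting targets, its exact range of validity and its optimal cost have not been established before.

The contributions are the following:
\begin{itemize}
\item We prove universality, with a finite-time bound, for any number of components, drifting targets and arbitrary noise (Result~1). The regressor statistics can be learned online (Result~2).
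\item For tapped delay lines, we obtain exact universality for constant targets. For drifting targets, the root EMSE is matched up to a term of the order of the step-size (Result~3).
\item We give a necessary and sufficient condition for universality under arbitrary noise (Results~4 and~5), and determine the optimal leading constant (Result~6).
\item We show that the two schemes of \cite{Jin}, and every scheme that is competitive in MSE, can be arbitrarily far from universal under colored noise (Result~7).
\end{itemize}

\noindent\textbf{Notation.} Vectors are columns. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|a\|_V^2=a^\top Va$. The pseudoinverse is $(\cdot)^\dagger$, the semidefinite order is $\preceq$, and $t_+=\max\{t,0\}$. We abbreviate ``uniformly integrable'' to UI. A family bounded in $L^p$ for some $p>1$ is UI.

\section{NETWORK MODEL AND DIFFUSION STRATEGIES}

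\subsection{Network Model}
At time $n\ge1$, agent $k\in\{1,\dots,N\}$ observes $x_{k,n}\in\mathbb R^L$ and
\begin{equation}
d_{k,n}=x_{k,n}^\top w^\star_{k,n}+z_{k,n}.
\end{equation}
The target $w^\star_{k,n}$ may be random and may vary with $k$ and $n$. The network runs $M\ge2$ strategies, with estimates $w^{(i)}_{k,n}$. Let $(\F_n)$ be a filtration for which, at all agents, the regressors and noises before time $n$, and the targets and estimates up to time $n$, are $\F_n$-measurable. Stationary regressors are indexed by all integers.

We work under one of the following two assumptions.

\textbf{A1} (\emph{White noise}): $\E\{z_{k,n}\mid\F_n,x_{k,n}\}=0$.

\textbf{A2} (\emph{Exogenous regressors}): The conditional law of $x_{k,n}$ given $(\F_n,z_{k,n})$ equals its conditional law given the earlier regressors of agent $k$.

Assumption \textbf{A1} is weaker than the noise assumption of \cite{Jin}. Assumption \textbf{A2} does not restrict the mean, spectrum or stationarity of the noise, nor the motion of the targets. It holds, for example, when the strategies are functions of past data, and the $N$ regressor processes and the collection of all noises and targets are mutually independent.

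Under \textbf{A2}, let $\hat x_{k,n}$ and $\Sigma_{k,n}$ be the mean and covariance of that conditional law. Dropping the index $k$, put
\begin{equation}
\xi_n=x_n-\hat x_n,\qquad R_n=\Sigma_n+\hat x_n\hat x_n^\top,\qquad \kappa_n=\hat x_n^\top\Sigma_n^\dagger\hat x_n .
\end{equation}
The decisive condition is
\begin{equation}
\hat x_n\in\operatorname{range}(\Sigma_n)\quad\text{almost surely, for all }n. \tag{C}
\end{equation}
It says that no linear combination of the entries of $x_n$, with coefficients fixed by the past, is both known in advance and nonzero. It holds whenever $\Sigma_n$ is invertible, as for vector autoregressions with nonsingular innovation covariance. Some results also use a stability assumption.

\textbf{A3} (\emph{Moments}): The ninth moments of $x_{k,n}$, $z_{k,n}$ and $w^\star_{k,n}-w^{(i)}_{k,n}$ are bounded in $n$.

\subsection{Component Strategies}
The components are treated as black boxes. A typical one is adapt-then-combine (ATC) diffusion LMS, with step-size $\mu$, a left-stochastic matrix $A=[a_{\ell k}]$ and a deterministic initial value:
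\begin{equation}\label{atc}
w^{(i)}_{k,n+1}=\sum_\ell a_{\ell k}\Bigl[w^{(i)}_{\ell,n}+\mu\,x_{\ell,n}\bigl(d_{\ell,n}-x_{\ell,n}^\top w^{(i)}_{\ell,n}\bigr)\Bigr].
\end{equation}

\section{GENERAL COMBINATION FRAMEWORK}

\subsection{Combination layer}
Fix an agent and let $m=M-1$. Let $\Delta_n$ be the $L\times m$ matrix with columns $w^{(i)}_n-w^{(M)}_n$. The affine combinations of the components are $w_n(\gamma)=w_n^{(M)}+\Delta_n\gamma$. The coefficient $\gamma$ ranges over a closed convex set $\Gamma\subseteq\mathbb R^m$ that contains $0$ and the coordinate vectors. Taking $\Gamma=\mathbb R^m$ gives all affine combinations, and the simplex gives the convex ones. Define
\begin{equation}
v_n=w_n^\star-w_n^{(M)},\qquad e_n=d_n-x_n^\top w_n^{(M)}=z_n+x_n^\top v_n,\qquad \tilde e_n(\gamma)=x_n^\top(v_n-\Delta_n\gamma),
\end{equation}
and let $\tilde e^{(i)}_n=x_n^\top(w^\star_n-w^{(i)}_n)$ be the a priori error of component $i$.

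A scheme that selects $\gamma_n$ has EMSE $J_n=\E\{\tilde e_n(\gamma_n)^2\}$. We set
\[
\bar J_T=\frac1T\sum_{n=1}^TJ_n,\qquad J_\infty=\limsup_{T\to\infty}\bar J_T .
\]
Thus $J_\infty=\lim_nJ_n$ whenever this limit exists, as \cite{Jin} presupposes. The same quantities are written $J_n(\gamma),\bar J_T(\gamma),J_\infty(\gamma)$ for a fixed $\gamma$, and carry a superscript $(i)$ for component $i$. We call a scheme \emph{universal on $\Gamma$} if
\begin{equation}\label{univ}
\limsup_{T\to\infty}\,\bigl[\bar J_T-\bar J_T(\gamma)\bigr]\le0\qquad\text{for every }\gamma\in\Gamma .
\end{equation}
Let $J_{\mathrm{net},\infty}=\sum_kJ_{k,\infty}$. If \eqref{univ} holds at every agent, then
\begin{equation}\label{net}
J_{\mathrm{net},\infty}\le\sum_{k=1}^N\inf_{\gamma\in\Gamma}J_{k,\infty}(\gamma)\le\min_{1\le i\le M}J^{(i)}_{\mathrm{net},\infty}.
\end{equation}
For $M=2$, the outer inequality is the conclusion of Universality Analysis Result~1 in \cite{Jin}.

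\subsection{Combination schemes}
Choose $\lambda>0$, matrices $Q_n\succeq0$, and vectors $s_n\in\operatorname{range}(Q_n)$. Starting from $V_0=\lambda I$ and $b_0=0$, the agent computes
\begin{equation}\label{alg}
\begin{aligned}
H_n&=\Delta_n^\top Q_n\Delta_n, & V_n&=V_{n-1}+H_n, & \gamma_n&=\arg\min_{\gamma\in\Gamma}\{\gamma^\top V_n\gamma-2b_{n-1}^\top\gamma\},\\
g_n&=\Delta_n^\top s_ne_n, & b_n&=b_{n-1}+g_n .
\end{aligned}
\end{equation}
For $\Gamma=\mathbb R^m$, this gives $\gamma_n=V_n^{-1}b_{n-1}$. The layer requires no additional communication.

\subsubsection{Plain scheme}
Take $Q_n=x_nx_n^\top$ and $s_n=x_n$. Then $\gamma_n$ uses $x_n$ but not $d_n$. Let $\G_n=\sigma(\F_n,x_n)$. Under \textbf{A1},
\begin{equation}\label{key}
Q_n=\E\{x_nx_n^\top\mid\G_n\},\qquad \E\{s_ne_n\mid\G_n\}=Q_nv_n .
\end{equation}

\subsubsection{Instrumental scheme}
Under \textbf{A2}, let $\G_n=\sigma(\F_n,z_n)$ instead. Then $\E\{x_ne_n\mid\G_n\}=R_nv_n+\hat x_nz_n$. The last term biases the gradient of the output error. To remove it, take
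\begin{equation}\label{inst}
Q_n=R_n,\qquad s_n=R_n\Sigma_n^\dagger\xi_n .
\end{equation}
Since $e_n=(z_n+\hat x_n^\top v_n)+\xi_n^\top v_n$, we have $\E\{s_ne_n\mid\G_n\}=R_n\Sigma_n^\dagger\Sigma_nv_n$. Under (C), $R_n\Sigma_n^\dagger\Sigma_n=R_n$, so \eqref{key} holds again. Here $\gamma_n$ is $\F_n$-measurable.

\section{THEORETICAL ANALYSIS OF THE SCHEMES}

\subsection{Universality at steady state}
The bounds involve
\begin{equation}
Y_n=e_n^2\,s_n^\top Q_n^\dagger s_n,\qquad h_T=\frac1m\sum_{n=1}^T\E\{\tr H_n\}.
\end{equation}
For both schemes, $\E\{\tr H_n\}=\sum_i\E\{(\tilde e_n^{(i)}-\tilde e_n^{(M)})^2\}$.

\result{Result 1 (Universality)} Let the regressors, the noise and the errors $\tilde e^{(i)}_n$ be square integrable. Suppose that (a) \textbf{A1} holds and the plain scheme is used, or that (b) \textbf{A2} and (C) hold and the instrumental scheme is used.
\begin{itemize}
\item[(i)] For all $T\ge1$, $\gamma\in\Gamma$ and $c\ge0$,
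\begin{equation}\label{main}
T\bigl[\bar J_T-\bar J_T(\gamma)\bigr]\le\lambda\|\gamma\|^2+c\,m\ln\Bigl(1+\frac{h_T}{\lambda}\Bigr)+\sum_{n=1}^T\E\{(Y_n-c)_+\}.
\end{equation}
\item[(ii)] If the component EMSEs are bounded and $\{Y_n\}$ is UI, the scheme is universal on $\Gamma$. If this is so at every agent, then \eqref{net} holds.
\item[(iii)] Suppose in addition that $\Gamma$ is compact and the squares $(\tilde e^{(i)}_n)^2$ are UI. Suppose that each $\E\{\tilde e^{(i)}_n\tilde e^{(j)}_n\}$ converges, and that the time average of $\tilde e^{(i)}_n\tilde e^{(j)}_n$ converges in probability to the same limit. Then $J_n$ itself converges, and $\lim_nJ_n=\min_{\gamma\in\Gamma}J_\infty(\gamma)$.
\end{itemize}
\see{B}

\emph{Remark 1 (The hypothesis on $Y_n$):} In case (a), $Y_n\le e_n^2$. In case (b), if $\Sigma_n\succeq c_0I$ for some $c_0>0$, then
\begin{equation}\label{Ybound}
Y_n\le c_0^{-2}\|R_n\|\,\|\xi_n\|^2e_n^2 .
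\end{equation}
Under \textbf{A3}, H\"older's inequality bounds the right side in $L^{9/8}$, so (ii) applies.

\emph{Remark 2 (Rates):} Let the component EMSEs be bounded. By \eqref{main}, the excess $\bar J_T-\bar J_T(\gamma)$ is at most $O(\ln T/T)$ if $Y_n$ is bounded, and $O(\ln^2T/T)$ if $Y_n$ has uniformly exponential tails. It is at most $O(T^{-a/(1+a)}\ln T)$ if $Y_n$ is bounded in $L^{1+a}$.

\subsection{Unknown regressor statistics}
The instrument \eqref{inst} involves $\hat x_n$ and $\Sigma_n$. These can be learned without a model, in the spirit of universal prediction of stationary series \cite{Gyorfi}.

\result{Result 2 (Unknown statistics)} Assume \textbf{A2} and \textbf{A3}. Let the regressors be stationary, with $\E\|x_n\|^{18}<\infty$ and $\Sigma_n\succeq c_0I$ for some $c_0>0$. There is a choice of $(Q_n,s_n)$, computed from $x_1,\dots,x_n$ and $c_0$ alone, for which \eqref{alg} is universal on every compact $\Gamma$.
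\see{C}

\subsection{Tapped delay lines}
A delay line $x_n=(u_n,\dots,u_{n-L+1})^\top$ with $L\ge2$ and a nonzero input violates (C), because its last entry is known in advance. Two positive statements remain. The first concerns the constant targets of \cite{Jin}. It is elementary, since the agent can then estimate the noise-free signal consistently. The second uses the interleaving device of delayed prediction \cite{Weinberger}.

\result{Result 3 (Delay lines)}
\begin{itemize}
\item[(i)] Let the target be a constant $w^\star$, let $\Gamma$ be compact, and let the component EMSEs be bounded. The regressors are arbitrary, with $\{\|x_n\|^2\}$ UI. Let the noise be independent of them, with $\E\{(\sum_tc_tz_t)^2\}\le S\sum_tc_t^2$ for some $S$ and all finite real sequences $(c_t)$. This covers zero-mean noise with a bounded spectrum. Put
\[
P_n=I+\sum_{t=1}^nx_tx_t^\top,\qquad \hat w_n=P_n^{-1}\sum_{t=1}^{n-1}x_td_t .
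\]
Then choosing $\gamma_n\in\Gamma$ to minimize $|x_n^\top(\hat w_n-w_n(\gamma))|$ is universal on $\Gamma$.
\item[(ii)] Let each agent have a delay line whose input is a stationary causal autoregression, driven by i.i.d.\ variables of positive variance. Let the $N$ inputs and the collection of noises and targets be mutually independent, and let the components be functions of past data. Assume \textbf{A3}, and that the increments of the targets have bounded ninth moments. Run one copy of the instrumental scheme on each residue class of $n$ modulo $L$, applied to the delayed estimates $w^{(i)}_{n-L+1}$. Then, for every $\gamma\in\Gamma$,
\begin{equation}\label{delay}
\sqrt{J_\infty}\le\sqrt{J_\infty(\gamma)}+D(\gamma),\qquad D(\gamma)^2=\limsup_{n}\E\bigl\{[x_n^\top(w_n(\gamma)-w_{n-L+1}(\gamma))]^2\bigr\}.
\end{equation}
If $\gamma$ selects a component of the form \eqref{atc} and the powers of $A$ converge, then $D(\gamma)\le C\mu$. The constant $C$ depends only on $L$, $N$, $A$ and the bound in \textbf{A3}.
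\end{itemize}
\see{D}

For a component whose EMSE is at least of order $\mu$, the relative loss in \eqref{delay} is therefore $O(\sqrt\mu)$.

\section{LIMITS OF UNIVERSALITY}

A \emph{causal rule} outputs an estimate $y_n$ of $x_n^\top w_n^\star$ from the regressors and component estimates up to time $n$, and from $d_1,\dots,d_{n-1}$. It may know the law of the regressors, and it need not combine the components. Its EMSE is $J_n=\E\{(x_n^\top w_n^\star-y_n)^2\}$. We state the converses for one agent. They carry over to a network by giving the other agents zero data and zero estimates.

\subsection{A necessary and sufficient condition}

\result{Result 4 (Characterization)} Fix a stationary regressor process with $\E\|x_n\|^9<\infty$, and a compact $\Gamma$. There is a causal rule that is universal on $\Gamma$ for all noises, targets and components satisfying \textbf{A2} and \textbf{A3} if and only if (C) holds.

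More precisely, if (C) holds, then \eqref{alg} is such a rule with
\[
Q_n=R_n,\qquad s_n=R_n(\Sigma_n+\delta_nI)^{-1}\xi_n,\qquad\delta_n=1/\ln(n+2).
\]
If (C) fails, then for every causal rule there are bounded deterministic noise and target sequences, and two bounded components that depend only on past regressors, such that $J_\infty>0=\min\{J^{(1)}_\infty,J^{(2)}_\infty\}$.
\see{E}

For delay lines, the obstruction persists even when the noise law is Gaussian and known.

\result{Result 5 (Known Gaussian noise)} Let $x_n=(u_n,u_{n-1})^\top$, where $u$ is stationary with a finite ninth moment. There are two scenarios satisfying \textbf{A2} and \textbf{A3} with the following properties. In each, the target is i.i.d.\ standard Gaussian, the noise is the sum of two consecutive terms of an i.i.d.\ standard Gaussian sequence, and input, target and noise are mutually independent. In at least one of them, any given causal rule has
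\[
J_\infty\ge\min\{J^{(1)}_\infty,J^{(2)}_\infty\}+\E\Bigl\{\frac{u_n^2}{2+u_n^2}\Bigr\}.
\]
\see{E}

The components in Result~5 have partial knowledge of the target, as Section~II allows. The result thus shows that $D(\gamma)$ cannot be dropped from \eqref{delay} for general components of this kind. It does not exclude schemes that exploit the internal structure of \eqref{atc}.

\subsection{Optimal rate}
Fix a nonzero, square integrable, stationary and ergodic regressor process satisfying (C), and let $\kappa=\operatorname{ess\,sup}\kappa_n$. Fix $\sigma,r>0$ and a compact $\Gamma$. Consider all noises, targets and components that satisfy \textbf{A2} and
\begin{equation}\label{class}
\E\{z_n^2\mid\F_n\}\le\sigma^2,\qquad \|w_n^\star-w_n^{(i)}\|_{R_n}\le r\quad\text{for all }n,i .
\end{equation}
Let $\mathcal R_T$ be the infimum, over causal rules, of the supremum of $T[\bar J_T-\bar J_T(\gamma)]$ over this class and over $\gamma\in\Gamma$.

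\result{Result 6 (Minimax cost)} Suppose that $\E\{(a^\top\xi_n)^4\mid\F_n\}\le K(a^\top\Sigma_na)^2$ for all $a\in\mathbb R^L$. Then
\begin{equation}
m(1+\kappa)\sigma^2\le\liminf_{T\to\infty}\frac{\mathcal R_T}{\ln T}\le\limsup_{T\to\infty}\frac{\mathcal R_T}{\ln T}\le m(1+\kappa)\bigl[\sigma+(1+\sqrt K)r\bigr]^2 .
\end{equation}
The instrumental scheme achieves the upper bound. The lower bound does not need the fourth-moment condition, and it includes the case $\kappa=\infty$.
\see{F}

The two constants agree as $r/\sigma\to0$, that is, when the component errors are small compared with the noise. The predictability of the regressors then enters exactly through the factor $1+\kappa$.

\section{COMPARISON WITH OUTPUT-ERROR SCHEMES}

For $M=2$, write $\varphi_n=x_n^\top\Delta_n$ and $e_n^\circ=d_n-x_n^\top w_n(\gamma_n)$. The power-normalized and sign-regressor schemes of \cite{Jin} are
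\begin{equation}\label{old}
\gamma_{n+1}=\gamma_n+\frac{\nu\,e^\circ_n\varphi_n}{\varepsilon+p_n}\qquad\text{and}\qquad\gamma_{n+1}=\gamma_n+\nu\,e^\circ_n\operatorname{sgn}\varphi_n,
\end{equation}
where $p_n=\eta p_{n-1}+(1-\eta)\varphi_n^2$, $p_0=0$, $\varepsilon>0$ and $0<\eta<1$.

Take $N=L=1$ and $w^\star_n=0$. Let $x$ and $z$ be independent, stationary, symmetric Markov chains on $\{-1,1\}$. Let their lag-one correlations be $\rho,\rho'\in(-1,1)$, and put $q=\rho\rho'$. The components are LMS filters started at zero, with step-sizes $1$ and $\mu\in(0,1)$.

\result{Result 7 (Failure of the output error)} In this example, $J^{(2)}_\infty\le\mu(1+|q|)/(1-|q|)$, and the following hold.
\begin{itemize}
\item[(i)] The instrumental scheme has $J_\infty\le J^{(2)}_\infty$.
\item[(ii)] Both schemes in \eqref{old} have $J_\infty\ge q^2(1-C\sqrt\mu)$, for every $\nu>0$ that keeps $\E\{\gamma_n\}$ bounded. The constant $C$ depends only on $q$ and $\varepsilon$.
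\item[(iii)] If $q>1/2$, every rule whose time-averaged MSE is asymptotically no larger than that of the first component has $J_\infty\ge(1-\sqrt{2-2q})^2$.
\end{itemize}
\see{G}

For $q>1/2$, the ratio $J_\infty/J^{(2)}_\infty$ in (ii) and (iii) diverges as $\mu\to0$, and reducing $\nu$ does not help. Part (iii) covers every method with sublinear regret in the output error. The noise here is colored, so the example lies outside the hypotheses of \cite{Jin}.

\section{CONCLUSION AND PERSPECTIVES}

Under colored noise, a combination layer can be misled by components that predict the noise. Using the regressor innovation as an instrument removes this effect. For stationary exogenous regressors, condition (C) marks exactly where universality is possible, and the instrumental scheme has the optimal leading constant for small component errors. We do not know whether the lower bound $c_0$ can be dispensed with in Result~2. We also leave open whether exact universality with delay lines and drifting targets can be reached by using the structure of the components.

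\section*{Appendix A\\A Deterministic Inequality}

\noindent\textbf{Lemma 1:} Let $\Gamma\subseteq\mathbb R^m$ be closed and convex with $0\in\Gamma$. Let $H_n\succeq0$, $g_n$ and $Y_n\ge0$ satisfy $g_ng_n^\top\preceq Y_nH_n$. Define $V_n,b_n,\gamma_n$ as in \eqref{alg}, and let $f_n(\gamma)=\gamma^\top H_n\gamma-2g_n^\top\gamma$. For all $\gamma\in\Gamma$ and $c\ge0$,
\begin{align}
\sum_{n=1}^T[f_n(\gamma_n)-f_n(\gamma)]&\le\lambda\|\gamma\|^2+\sum_{n=1}^Tg_n^\top V_n^{-1}g_n,\label{L1}\\
g_n^\top V_n^{-1}g_n&\le c\tr(V_n^{-1}H_n)+(Y_n-c)_+,\label{L2}\\
\sum_{n=1}^T\tr(V_n^{-1}H_n)&\le m\ln\Bigl(1+\frac1{m\lambda}\sum_{n=1}^T\tr H_n\Bigr),\label{L3}\\
\gamma_n^\top V_n\gamma_n&\le4\sum_{t<n}Y_t .\label{L4}
\end{align}

\emph{Proof:} Let $F_n(\gamma)=\lambda\|\gamma\|^2+\sum_{t\le n}f_t(\gamma)$. The point $\gamma_n$ minimizes $F_{n-1}(\gamma)+\gamma^\top H_n\gamma$ over $\Gamma$, and this function has Hessian $2V_n$. Hence, for $\gamma\in\Gamma$,
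\begin{align*}
F_n(\gamma)&\ge F_{n-1}(\gamma_n)+\gamma_n^\top H_n\gamma_n+\|\gamma-\gamma_n\|^2_{V_n}-2g_n^\top\gamma\\
&\ge\min_\Gamma F_{n-1}+f_n(\gamma_n)-g_n^\top V_n^{-1}g_n .
\end{align*}
Minimize over $\gamma$ and telescope from $\min_\Gamma F_0=0$. This gives \eqref{L1}.

The eigenvalues $\ell_j$ of $V_n^{-1/2}H_nV_n^{-1/2}$ lie in $[0,1)$. We have $g_n^\top V_n^{-1}g_n\le Y_n\max_j\ell_j$, which gives \eqref{L2}. Also,
\[
\sum_j\ell_j\le-\sum_j\ln(1-\ell_j)=\ln\det V_n-\ln\det V_{n-1}.
\]
Summing over $n$ and applying the arithmetic--geometric mean inequality to $\det V_T$ gives \eqref{L3}.

Finally, comparing $\gamma_n$ with $0$ and using Cauchy--Schwarz,
\[
\|\gamma_n\|_{V_n}^2\le2\sum_{t<n}g_t^\top\gamma_n\le2\sum_{t<n}\sqrt{Y_t}\,\|\gamma_n\|_{H_t}\le2\Bigl(\sum_{t<n}Y_t\Bigr)^{1/2}\|\gamma_n\|_{V_n}.
\]
This is \eqref{L4}.\hfill$\blacksquare$

\section*{Appendix B\\Proof of Result 1}

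\emph{Part (i).} We may assume $\E\{Y_n\}<\infty$ for $n\le T$. Since $s_n\in\operatorname{range}(Q_n)$, Cauchy--Schwarz gives $g_ng_n^\top\preceq Y_nH_n$, so Lemma~1 applies. By \eqref{L4}, both $\gamma_n^\top H_n\gamma_n$ and $g_n^\top\gamma_n$ are integrable.

The quantities $\Delta_n$, $v_n$ and $\gamma_n$ are $\G_n$-measurable. By \eqref{key},
\begin{equation}\label{unb}
\E\{f_n(\gamma_n)\mid\G_n\}=\|v_n-\Delta_n\gamma_n\|_{Q_n}^2-\|v_n\|^2_{Q_n}=\E\{\tilde e_n(\gamma_n)^2-\tilde e_n(0)^2\mid\G_n\}.
\end{equation}
The same holds with a fixed $\gamma$ in place of $\gamma_n$. Take expectations in \eqref{L1}--\eqref{L3} and apply Jensen's inequality to the logarithm. This proves \eqref{main}.

\emph{Part (ii).} Bounded component EMSEs give $h_T=O(T)$. The left side of \eqref{univ} is therefore at most $\sup_n\E\{(Y_n-c)_+\}$, which tends to zero as $c\to\infty$.

\emph{Part (iii).} Let $\varphi_n=\Delta_n^\top x_n$, whose entries are $\tilde e_n^{(M)}-\tilde e_n^{(i)}$. Put $H=\lim\E\{\varphi_n\varphi_n^\top\}$ and $g=\lim\E\{\varphi_n\tilde e_n(0)\}$. Then
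\[
J_n(\gamma)\to J_\infty(\gamma)=J_\infty(0)-2g^\top\gamma+\gamma^\top H\gamma .
\]
By \eqref{key}, the sequences $H_n-\varphi_n\varphi_n^\top$ and $g_n-\varphi_n\tilde e_n(0)$ are martingale differences: their $n$th terms are $\G_{n+1}$-measurable and have zero mean given $\G_n$. They are UI, because $H_n$ is a conditional expectation of $\varphi_n\varphi_n^\top$ and $2\|g_n\|\le Y_n+\tr H_n$. Averages of UI martingale differences tend to zero in $L^1$, as one sees by truncating, recentering and using orthogonality. Hence $V_n/n\to H$ and $b_{n-1}/n\to g$ in probability.

Let $\gamma^\circ$ minimize $J_\infty(\cdot)$ on $\Gamma$. The objective in \eqref{alg}, divided by $n$, converges in probability to $J_\infty(\cdot)-J_\infty(0)$, uniformly on the compact set $\Gamma$. Therefore
\[
\|\gamma_n-\gamma^\circ\|_H^2\le J_\infty(\gamma_n)-J_\infty(\gamma^\circ)\to0\quad\text{in probability}.
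\]
Let $\Pi$ be the orthogonal projector onto the range of $H$. The vector $\Pi(\gamma_n-\gamma^\circ)$ is bounded and tends to zero in probability, while $\|\varphi_n\|^2$ is UI. Thus $\varphi_n^\top\Pi(\gamma_n-\gamma^\circ)\to0$ in $L^2$. Moreover, $\E\|(I-\Pi)\varphi_n\|^2\to\tr((I-\Pi)H)=0$. It follows that $\tilde e_n(\gamma_n)-\tilde e_n(\gamma^\circ)\to0$ in $L^2$, which proves (iii).

\emph{Inexact instruments.} We record an extension for later use. Assume \textbf{A2}, let $\G_n=\sigma(\F_n,z_n)$, and let $\Gamma$ be compact. Let $Q_n\succeq0$ be any function of the past regressors, and let $s_n\in\operatorname{range}(Q_n)$ be any function of the regressors up to time $n$. Define
\[
B_n=\E\Bigl\{\|\Delta_n\|^2\|Q_n-R_n\|+\|\Delta_n\|\,\bigl\|\E\{s_ne_n\mid\G_n\}-R_nv_n\bigr\|\Bigr\}.
\]
For every $\G_n$-measurable coefficient in $\Gamma$, the expectations of the two outer terms of \eqref{unb} differ by at most a constant times $B_n$. So \eqref{main} holds with the extra term $C_\Gamma\sum_{n\le T}B_n$. Take $c=\sqrt T$ and use $(Y-c)_+\le c^{-1/8}Y^{9/8}$. We conclude that \eqref{alg} is universal on $\Gamma$ whenever
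\begin{equation}\label{suff}
\sum_{n\le T}B_n=o(T),\qquad h_T=O(T),\qquad\sum_{n\le T}\E\{Y_n^{9/8}\}=o(T^{17/16}).
\end{equation}

\section*{Appendix C\\Proof of Result 2}

\emph{Learning the conditional moments.} The process $X_n=(x_n,x_nx_n^\top,\|x_n\|^9)$ is square integrable. It takes values in the closed convex set
\[
\mathcal K=\{(a,B,t):B=B^\top,\ \|a\|^9\le t,\ \|B\|_F^{9/2}\le t\}.
\]
Its conditional mean $\hat X_n$ given the past regressors therefore lies in $\mathcal K$. The first two blocks of $\hat X_n$ are $\hat x_n$ and $R_n$.

Enumerate all monomials in the variables $\tanh([x_{n-t}]_l)$, with $t\ge1$ and $1\le l\le L$, so that the $j$th involves lags at most $j$. By the Stone--Weierstrass and martingale convergence theorems, their span is dense in the square integrable functions of the past. Let $\phi_{j,n}$ be the vector of the first $j$ monomials.

For $2^j\le n<2^{j+1}$ and $j\ge1$, predict each coordinate $U_n$ of $X_n$ by $\phi_{j,n}^\top\theta_n$. Here $\theta_n$ is produced by the recursion of Lemma~1, restarted at time $2^j$, with coefficient set $\mathbb R^j$, $\lambda=1$, $H_n=\phi_{j,n}\phi_{j,n}^\top$ and $g_n=\phi_{j,n}U_n$. Project the vector of predictions onto $\mathcal K$ to obtain $\tilde X_n=(\tilde x_n,\tilde R_n,\tau_n)$. Set $\tilde X_1=0$. Only regressors at positive times are used.

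Let $\hat U_n$ be the coordinate of $\hat X_n$ that corresponds to $U_n$. Apply Lemma~1 with $Y_n=U_n^2$ and $c=j$. On any initial segment of the $j$th epoch, the expected sum of $(\phi_{j,n}^\top\theta_n-\hat U_n)^2$ exceeds the same sum for a fixed $\theta$ by at most
\[
\|\theta\|^2+j^2\ln(1+2^j)+2^j\,\E\{(U_1^2-j)_+\}=\|\theta\|^2+o(2^j).
\]
Given $\epsilon>0$, one fixed $\theta$, padded with zeros, has mean-square error below $\epsilon$ in all late epochs. Projection onto $\mathcal K$ does not increase the distance to $\hat X_n$. Summing over epochs gives
\begin{equation}\label{cons}
\frac1T\sum_{n\le T}\E\|\tilde X_n-\hat X_n\|^2\to0 .
\end{equation}

\emph{The instrument.} Form $\tilde\Sigma_n$ from $\tilde R_n-\tilde x_n\tilde x_n^\top$ by raising every eigenvalue below $c_0$ to $c_0$. Set
\[
Q_n=\tilde\Sigma_n+\tilde x_n\tilde x_n^\top,\qquad s_n=Q_n\tilde\Sigma_n^{-1}(x_n-\tilde x_n).
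\]
These are continuous functions of $(\tilde X_n,x_n)$. When $\tilde X_n=\hat X_n$, they equal $R_n$ and the exact instrument $s_n^\circ=R_n\Sigma_n^{-1}\xi_n$.

Now draw $n$ uniformly from $\{1,\dots,T\}$, independently of the data, and let $T\to\infty$. By \eqref{cons} and stationarity, $Q_n-R_n\to0$ and $s_n-s_n^\circ\to0$ in probability. By \eqref{cons}, $\E\{\tau_n\}$ stays bounded. Together with $\tilde X_n\in\mathcal K$ and \textbf{A3}, this gives the following bounds under the random index:
\begin{itemize}
\item $\Delta_n,x_n,\hat x_n,\tilde x_n$ are bounded in $L^9$;
\item $Q_n,R_n,e_n$ are bounded in $L^{9/2}$;
\item $s_n,s_n^\circ$ are bounded in $L^3$.
\end{itemize}
Consequently,
\[
\|\Delta_n\|^2\|Q_n-R_n\|+\|\Delta_n\|\,\|s_n-s_n^\circ\|\,|e_n|
\]
is bounded in $L^{3/2}$ and tends to zero in probability, hence in mean. Since $s_n^\circ$ satisfies \eqref{key}, this mean dominates $T^{-1}\sum_{t\le T}B_t$. The same bounds give $h_T=O(T)$, and show that $Y_n\le c_0^{-2}\|Q_n\|\|x_n-\tilde x_n\|^2e_n^2$ is bounded in $L^{9/8}$. Thus \eqref{suff} holds.

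\section*{Appendix D\\Proof of Result 3}

\emph{Part (i).} Let $\ell_n=x_n^\top P_n^{-1}x_n\le1$. The error $\epsilon_n=x_n^\top(\hat w_n-w^\star)$ equals
\[
x_n^\top P_n^{-1}\sum_{t<n}x_tz_t-x_n^\top P_n^{-1}w^\star-\ell_nx_n^\top w^\star .
\]
Given the regressors, its mean square is at most $3\ell_n(S+\|w^\star\|^2+\|w^\star\|^2\|x_n\|^2)$. By \eqref{L3} and Jensen's inequality, $\sum_{n\le T}\E\{\ell_n\}=O(\ln T)$. Since $\ell_n\|x_n\|^2\le c\ell_n+(\|x_n\|^2-c)_+$, uniform integrability yields $\sum_{n\le T}\E\{\epsilon_n^2\}=o(T)$. The choice of $\gamma_n$ gives $|\tilde e_n(\gamma_n)|\le|\tilde e_n(\gamma)|+2|\epsilon_n|$ for all $\gamma\in\Gamma$. Minkowski's inequality now proves \eqref{univ}.

\emph{Part (ii).} Along one residue class, use the filtration generated by all noises, all targets, and the inputs up to time $n-L$. The delayed estimates are measurable with respect to it; for $n<L$ we take them equal to the initial values. The earlier regressors $x_{n-L},x_{n-2L},\dots$ of the class carry exactly the agent's input up to time $n-L$. So \textbf{A2} holds along the class.

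The innovation of $x_n$ is a fixed unit triangular transform of $L$ i.i.d.\ centered driving variables. Its covariance is thus constant and positive definite. Assumption \textbf{A3} holds for the delayed estimates because the target increments have bounded ninth moments. By Remark~1, Result~1(ii) applies to each copy. Summing over the copies gives
\[
J_\infty\le\limsup_T\frac1T\sum_{n\le T}\E\bigl\{[x_n^\top(w_n^\star-w_{n-L+1}(\gamma))]^2\bigr\},
\]
and \eqref{delay} follows from Minkowski's inequality.

Stack \eqref{atc} as $W_{n+1}=\mathcal A(W_n+\mu G_n)$, with $\mathcal A=A^\top\otimes I$. By \textbf{A3}, $G_n$ is bounded in $L^3$. Iterating,
\[
W_{n+1}-W_n=(\mathcal A-I)\mathcal A^{n-1}W_1+\mu\mathcal AG_n+\mu\sum_{j=1}^{n-1}(\mathcal A-I)\mathcal A^jG_{n-j}.
\]
If $A^j$ converges, then $\|(\mathcal A-I)\mathcal A^j\|$ decays geometrically. The increments are therefore eventually $O(\mu)$ in $L^3$. Add $L-1$ increments and apply H\"older's inequality with $x_n\in L^9$ to get $D(\gamma)\le C\mu$.

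\section*{Appendix E\\Proof of Results 4 \& 5}

\emph{Sufficiency in Result 4.} For the stated instrument,
\[
\E\{s_ne_n\mid\G_n\}-R_nv_n=-\delta_nR_n(\Sigma_n+\delta_nI)^{-1}v_n .
\]
The norm of this vector is at most
\[
\bigl(\delta_n+\|\hat x_n\|\,\|\delta_n(\Sigma_n+\delta_nI)^{-1}\hat x_n\|\bigr)\|v_n\| .
\]
The vector $\delta(\Sigma_1+\delta I)^{-1}\hat x_1$ has norm at most $\|\hat x_1\|$, and under (C) it tends to zero as $\delta\to0$. By stationarity and dominated convergence, the factor in parentheses tends to zero in $L^2$. Hence $B_n\to0$ by \textbf{A3} and Cauchy--Schwarz. Also, $h_T=O(T)$, and \eqref{Ybound} holds with $\delta_n$ in place of $c_0$. This gives $\E\{Y_n^{9/8}\}=O(\ln^{9/4}(n+2))$, so \eqref{suff} holds.

\emph{Necessity in Result 4.} Let $o_n$ be the projection of $\hat x_n$ onto the kernel of $\Sigma_n$. If (C) fails, then $o_n\ne0$ with positive probability. Almost surely, $o_n^\top x_n=\|o_n\|^2$. Let $a_n\in\mathbb R^{L+1}$ be the unit vector along $(o_n,-\|o_n\|^2)$ if $o_n\neq0$, and let $a_n=0$ otherwise. Then $a_n$ is a function of the past regressors, and it is orthogonal to $(x_n,1)$.

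Draw $\theta_n=(w_n,z_n)$ i.i.d.\ and uniform on the unit sphere of $\mathbb R^{L+1}$, independently of the regressors. Put
\[
\theta_n'=(w_n',z_n')=(I-2a_na_n^\top)\theta_n .
\]
Given the regressors, $(\theta_n')$ is again i.i.d.\ and uniform, so it too is independent of them. The same formula recovers $\theta_n$ from $\theta_n'$.

Use $w_n$ and $w'_n$ as the components, repeating one if $M>2$. In the first scenario the target and noise are $\theta_n$, and in the second they are $\theta_n'$. Both scenarios give the same $d_n$, and hence the same output $y_n$.

The two noise-free signals differ by $\chi_n=x_n^\top(w_n-w_n')=z_n'-z_n$. This variable satisfies $|\chi_n|\le2$, has a law that does not depend on $n$, and is nonzero almost surely on $\{o_n\ne0\}$. With $\psi(t)=\min\{t^2,1\}$,
\[
\psi(x_n^\top w_n-y_n)+\psi(x_n^\top w_n'-y_n)\ge\chi_n^2/4 .
\]
So in one scenario, say the first, the time average of $\E\{\psi(x_n^\top w_n-y_n)\}$ has a positive upper limit. Condition on the whole sequence $(\theta_n)$. Since $\psi$ is bounded, the reverse Fatou lemma gives a realization for which the conditional upper limit is positive. For this realization, the target and noise are deterministic and bounded, and the first component is exact. The second is a bounded function of the past regressors. The other scenario is symmetric.

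\emph{Proof of Result 5.} Let $\theta_n=(\alpha_n,\zeta_n,\beta_n)$ be i.i.d.\ standard Gaussian and independent of $u$. Let $\theta'_n=(\alpha'_n,\zeta_n',\beta_n')$ be its reflection in the hyperplane orthogonal to $(1,-u_n,1)$. As above, $(\theta'_n)$ is i.i.d.\ standard Gaussian and independent of $u$.

In the first scenario, the target is $(\alpha_n,\beta_{n-1})^\top$ and the noise is $\zeta_n+\zeta_{n-1}$. The second uses the primed variables. In both, the components are $(0,\beta_{n-1})^\top$ and $(0,\beta'_{n-1})^\top$. Assumptions \textbf{A2} and \textbf{A3} hold with $\F_n$ generated by the input and the triples before time $n$, together with $\alpha_n$ or $\alpha_n'$, respectively.

The reflection preserves $\alpha_nu_n+\zeta_n$ and $\beta_nu_n+\zeta_n$. It therefore preserves
\[
d_n=(\alpha_nu_n+\zeta_n)+(\beta_{n-1}u_{n-1}+\zeta_{n-1}).
\]
The output $y_n$ is the same in both scenarios, and is a function of $u$ and $(\theta_t)_{t<n}$. Each of $\alpha_n$ and $\alpha'_n$ is independent of these variables. The EMSEs of the rule are thus
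\[
\E\{u_n^2\}+\E\{(u_{n-1}\beta_{n-1}-y_n)^2\}\qquad\text{and}\qquad\E\{u_n^2\}+\E\{(u_{n-1}\beta'_{n-1}-y_n)^2\}.
\]
In each scenario, one component has EMSE $\E\{u_n^2\}$. Given $u$, the difference $\beta_n-\beta_n'$ has mean zero and variance $4/(2+u_n^2)$. The two excesses therefore add up to at least
\[
\tfrac12\E\{u_{n-1}^2(\beta_{n-1}-\beta'_{n-1})^2\}=2\,\E\{u_n^2/(2+u_n^2)\}.
\]
Averaging over $n$ proves the claim.

\section*{Appendix F\\Proof of Result 6}

\emph{Upper bound.} Under (C), $\hat x_n\hat x_n^\top\preceq\kappa_n\Sigma_n$, and so
\[
\E\{s_ns_n^\top\mid\G_n\}=R_n\Sigma_n^\dagger R_n=R_n+(1+\kappa_n)\hat x_n\hat x_n^\top\preceq(1+\kappa)R_n .
\]
Write $e_n=z_n+\hat x_n^\top v_n+\xi_n^\top v_n$. By \eqref{class}, $|\hat x_n^\top v_n|\le r$ and $\|v_n\|_{\Sigma_n}\le r$. Fix a vector $a$ and take $L^2$ norms conditionally on $\F_n$. The three terms of $(a^\top s_n)e_n$ have norms at most $\sigma$, $r$ and $\sqrt Kr$ times the norm of $a^\top s_n$. The first bound uses \textbf{A2}, and the third uses Cauchy--Schwarz and the fourth-moment condition. Hence
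\[
\E\{e_n^2s_ns_n^\top\mid\F_n\}\preceq C_0R_n,\qquad C_0=(1+\kappa)\bigl[\sigma+(1+\sqrt K)r\bigr]^2 .
\]
In particular, $\E\{Y_n\}\le C_0L$ and $\E\{g_ng_n^\top\mid\F_n\}\preceq C_0H_n$. The matrix $V_n$ is $\F_n$-measurable, and $\tr H_n\le4mr^2$. Now \eqref{L1}, \eqref{L3} and \eqref{unb} give
\[
T[\bar J_T-\bar J_T(\gamma)]\le\lambda\|\gamma\|^2+C_0\,m\ln(1+4r^2T/\lambda).
\]

\emph{Lower bound.} We use the van Trees inequality \cite{Gill} in the following form. Let $\theta$ have a smooth density on an interval, vanishing at the endpoints, with finite Fisher information $I_0$. Suppose we observe $c_t\theta+\zeta_t$ for finitely many known $c_t$, where the $\zeta_t$ are i.i.d.\ $\mathcal N(0,\sigma_0^2)$ and independent of $\theta$. Then every estimator of $\theta$ has mean-square error at least $(I_0+\sum_tc_t^2/\sigma_0^2)^{-1}$.

Fix $0<r'<\min\{r,\sigma\}$ and put $\sigma_0^2=\sigma^2-r'^2$. Fix $0<\kappa'<\kappa$, or $\kappa'=0$ if $\kappa=0$. The event $E_n=\{\kappa_n\ge\kappa',\ \Sigma_n\ne0\}$ has probability $\pi_0>0$. Outside $E_n$, set $a_n=0$. On $E_n$, take $a_n$ proportional to $\Sigma_n^\dagger\hat x_n$, or to the first nonzero column of $\Sigma_n$ if $\kappa=0$. Normalize it so that $a_n^\top R_na_n=1$. Then, on $E_n$,
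\[
a_n^\top\Sigma_na_n=\frac1{1+\kappa_n}\le\frac1{1+\kappa'} .
\]

Split the first $m\lfloor T/m\rfloor$ instants into $m$ consecutive blocks of equal length. For $\theta\in[0,1/m]^m\subset\Gamma$ and $n$ in block $j$, set
\[
w_n^{(j)}=r'a_n,\qquad w_n^{(i)}=0\ \ (i\ne j),\qquad w_n^\star=r'\theta_ja_n,\qquad z_n=\zeta_n-\hat x_n^\top w^\star_n .
\]
Here the $\zeta_n$ are i.i.d.\ $\mathcal N(0,\sigma_0^2)$ and independent of the regressors. After the last block, targets, estimates and noise are zero. These instances satisfy \textbf{A2} and \eqref{class}, and $\bar J_T(\theta)=0$. In block $j$, the observation is $d_n=r'\theta_ja_n^\top\xi_n+\zeta_n$.

Draw the $\theta_j$ independently from a fixed density of the above kind on $[0,1/m]$. Condition on all the regressors. The other blocks then carry no information about $\theta_j$. Let $S_n$ be the sum of $(a_t^\top\xi_t)^2$ over the earlier instants of the current block. By the van Trees inequality, the conditional EMSE at time $n$ is at least
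\[
\frac{(a_n^\top x_n)^2}{I_0/r'^2+S_n/\sigma_0^2}.
\]
The denominator depends only on past regressors, and the numerator has conditional mean $1_{E_n}$ given them. By stationarity, all blocks give the same bound as the first, so
\[
\mathcal R_T\ge m\,\E\Bigl\{\sum_{n\le T/m}\frac{1_{E_n}}{I_0/r'^2+S_n/\sigma_0^2}\Bigr\},\qquad S_n=\sum_{t=1}^{n-1}(a_t^\top\xi_t)^2 .
\]
By the ergodic theorem, almost surely $n^{-1}\sum_{t\le n}1_{E_t}\to\pi_0$ and $\lim S_n/n\le\pi_0/(1+\kappa')$. Summation by parts gives $\sum_{n\le T/m}1_{E_n}/n\sim\pi_0\ln T$. The sum inside the expectation, divided by $\ln T$, thus has lower limit at least $(1+\kappa')\sigma_0^2$. Apply Fatou's lemma, and let $r'\to0$ and $\kappa'\to\kappa$.

\section*{Appendix G\\Proof of Result 7}

Put $t_n=x_nz_n$. The product $t_nt_{n-1}$ has mean $q$ and is independent of the values of both chains before time $n$. Hence $\E\{t_nt_{n+j}\}=q^{|j|}$. For $n\ge2$, the components satisfy
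\[
w_n^{(1)}=t_{n-1},\qquad w^{(2)}_n=(1-\mu)w^{(2)}_{n-1}+\mu t_{n-1}.
\]
Therefore $|w_n^{(2)}|<1$, and
\begin{equation}\label{small}
J_n^{(2)}=\E\{(w^{(2)}_n)^2\}\le\sum_{j\ge0}\mu^2(1-\mu)^{2j}\sum_{l\in\mathbb Z}|q|^{|l|}\le\mu\,\frac{1+|q|}{1-|q|}.
\end{equation}

\emph{Part (i).} Here $Q_n=1$ and $s_n=(x_n-\rho x_{n-1})/(1-\rho^2)$. So $Y_n$ is bounded, and Result~1(ii) applies.

\emph{Part (ii).} Let $\alpha_n=1-t_{n-1}w_n^{(2)}\in(0,2)$, so that $\varphi_n=x_nt_{n-1}\alpha_n$. Write $w_n=w_n(\gamma_n)$. Both recursions in \eqref{old} take the form
\[
\gamma_{n+1}-\gamma_n=\nu\,\omega_n(t_nt_{n-1}-w_nt_{n-1}),
\]
with $\omega_n=\alpha_n/(\varepsilon+p_n)$ or $\omega_n=1$. In both cases, $\omega_n$ is bounded and depends only on data before time $n$.

Let $\langle\cdot\rangle_T$ denote expectation followed by averaging over $2\le n\le T$. If $\E\{\gamma_n\}$ is bounded, telescoping gives
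\[
\langle\omega_nw_nt_{n-1}\rangle_T=q\langle\omega_n\rangle_T+o(1).
\]
Since $J_n=\E\{w_n^2\}$, Cauchy--Schwarz yields
\[
J_\infty\ge q^2\liminf_T\frac{\langle\omega_n\rangle_T^2}{\langle\omega_n^2\rangle_T}.
\]
For the sign-regressor scheme, the ratio equals $1$. For the power-normalized scheme, \eqref{small} gives $\E|\alpha_n-1|=O(\sqrt\mu)$. Since $|\alpha_n^2-1|\le3|\alpha_n-1|$, we also have $\limsup_n\E|p_n-1|=O(\sqrt\mu)$. Hence
\[
\limsup_n\E\bigl|\omega_n-(1+\varepsilon)^{-1}\bigr|=O(\sqrt\mu),
\]
with a constant that depends only on $q$ and $\varepsilon$. As $\omega_n\le2/\varepsilon$, the lower limit of the ratio is at least $1-C\sqrt\mu$.

\emph{Part (iii).} The MSE of the first component is $\E\{(t_n-t_{n-1})^2\}=2-2q$. The output error of any rule is its a priori error plus $z_n$, and $z_n^2=1$. Minkowski's inequality gives $\sqrt{J_\infty}\ge1-\sqrt{2-2q}$.

\begin{thebibliography}{99}
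\bibitem{Sayed} A. H. Sayed, ``Diffusion adaptation over networks,'' arXiv:1205.4220, 2012.
\bibitem{Jin} D. Jin, J. Chen, C. Richard, J. Chen, and A. H. Sayed, ``Affine combination of diffusion strategies over networks,'' \emph{IEEE Trans. Signal Process.}, vol. 68, pp. 2087--2104, 2020; arXiv:2002.03209.
\bibitem{Arenas} J. Arenas-Garc\'ia, A. R. Figueiras-Vidal, and A. H. Sayed, ``Mean-square performance of a convex combination of two adaptive filters,'' \emph{IEEE Trans. Signal Process.}, vol. 54, no. 3, 2006.
\bibitem{Kozat} S. S. Kozat, A. T. Erdogan, A. C. Singer, and A. H. Sayed, ``Steady-state MSE performance analysis of mixture approaches to adaptive filtering,'' \emph{IEEE Trans. Signal Process.}, vol. 58, no. 8, 2010.
\bibitem{Survey} J. Arenas-Garc\'ia, L. A. Azpicueta-Ruiz, M. T. M. Silva, V. H. Nascimento, and A. H. Sayed, ``Combinations of adaptive filters: Performance and convergence properties,'' \emph{IEEE Signal Process. Mag.}, vol. 33, no. 1, 2016.
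\bibitem{Azpicueta} L. A. Azpicueta-Ruiz, A. R. Figueiras-Vidal, and J. Arenas-Garc\'ia, ``A new least squares adaptation scheme for the affine combination of two adaptive filters,'' in \emph{Proc. IEEE MLSP}, 2008.
\bibitem{JinConvex} D. Jin, J. Chen, C. Richard, J. Chen, and A. H. Sayed, ``Convex combination of diffusion strategies over networks,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2020.
\bibitem{Lopes} C. G. Lopes, V. H. Nascimento, and L. F. O. Chamon, ``Distributed universal adaptive networks,'' arXiv:2307.05746, 2023.
\bibitem{Singer} A. C. Singer and M. Feder, ``Universal linear prediction by model order weighting,'' \emph{IEEE Trans. Signal Process.}, vol. 47, no. 10, 1999.
\bibitem{Donmez} M. A. Donmez, S. Tunc, and S. S. Kozat, ``A deterministic analysis of an online convex mixture of expert algorithms,'' arXiv:1209.6409, 2012.
\bibitem{Vovk} V. Vovk, ``Competitive on-line statistics,'' \emph{Int. Statist. Rev.}, vol. 69, 2001.
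\bibitem{Azoury} K. S. Azoury and M. K. Warmuth, ``Relative loss bounds for on-line density estimation with the exponential family of distributions,'' \emph{Mach. Learn.}, vol. 43, 2001.
\bibitem{CQRZ} F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, ``Self-normalized martingales and uniform regret bounds for linear regression,'' arXiv:2605.01628, 2026.
\bibitem{Reuter} M. Reuter and J. R. Zeidler, ``Nonlinear effects in LMS adaptive equalizers,'' \emph{IEEE Trans. Signal Process.}, vol. 47, no. 6, 1999.
\bibitem{Polyak} A. V. Goldenshluger and B. T. Polyak, ``Estimation of regression parameters with arbitrary noise,'' \emph{Math. Methods Statist.}, vol. 2, pp. 18--29, 1993.
\bibitem{Granichin} O. N. Granichin, ``Estimating the parameters of linear regression in an arbitrary noise,'' \emph{Autom. Remote Control}, vol. 63, no. 1, pp. 25--35, 2002.
\bibitem{Robinson} P. M. Robinson, ``Root-$N$-consistent semiparametric regression,'' \emph{Econometrica}, vol. 56, no. 4, 1988.
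\bibitem{KWS} A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis, ``Semiparametric contextual bandits,'' arXiv:1803.04204, 2018.
\bibitem{Dani} V. Dani, T. P. Hayes, and S. M. Kakade, ``The price of bandit information for online optimization,'' in \emph{Proc. NIPS}, 2007.
\bibitem{Moon} T. Moon and T. Weissman, ``Universal FIR MMSE filtering,'' \emph{IEEE Trans. Signal Process.}, vol. 57, no. 3, 2009.
\bibitem{Gyorfi} L. Gy\"orfi and G. Ottucs\'ak, ``Sequential prediction of unbounded stationary time series,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 5, 2007.
\bibitem{Weinberger} M. J. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 7, 2002.
\bibitem{Gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\end{thebibliography}

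\end{document}
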